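\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Herm}{\mathsf{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of a Convergence Condition for Linearized Secondary Control in Inverter Based Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ojo, Watson, Laib and Lestas gave a norm condition for the convergence of a linearized secondary control model of a lossy microgrid whose damping gains are proportional to its droop gains. We give a short proof of this result, with the same constant and no added hypothesis. Reciprocity of the network and one differential inequality replace the original arguments by diagonal dominance and eigenvalue perturbation, and they also yield a convergence rate. The theorem further asserts convergence at all sufficiently small equilibrium angles. We prove this for equal droop gains, provided that either no bus shunt is net capacitive, or the inverters are passive in steady state and have small voltage droop. Two-bus examples show that the assertion is false without some such restrictions, which the original proof uses implicitly. When no shunt is net capacitive, the droop gains may differ by a factor of up to $3+2\sqrt2$, and this factor is optimal.
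\end{abstract}

\section{INTRODUCTION}

Grid-forming inverters in an autonomous microgrid are expected to share the load in prescribed proportions. A common way to achieve this is a slow secondary controller through which neighbouring inverters compare their loading. Line losses complicate the analysis of such controllers, since the sensitivity of the power flows to the angles is then in general not symmetric.

Ojo, Watson, Laib and Lestas \cite{ojo} proposed an angle droop scheme with a distributed secondary controller. Their main stability result, \cite[Theorem~3]{ojo}, allows lossy lines. It concerns the linearized slow dynamics when all inverters have the same ratio of damping gain to droop gain. It states that trajectories converge if the equilibrium angles are small, and makes this precise by the condition $\norm{\Delta}<K^{-1}\lambda_{n-1}(\hat H)$, recalled in section~\ref{secondary}.

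This paper gives a simpler proof. The key observation is that the \emph{velocity} of the controller state always lies in the range of the graph Laplacian. It therefore has no component along the neutral mode, and the norm condition makes it decay exponentially.

\subsubsection*{Literature review}
Distributed secondary control is analysed for inductive networks in \cite{simpson}, and for lossy lines with a common impedance angle in \cite{depersis}. Products of Laplacians arising from droop-free control in a susceptance model are studied in \cite{liu}. These works concern other controllers, and the only earlier proof of \cite[Theorem~3]{ojo} known to us is the one in \cite[Appendix~B]{ojo}. That proof starts from a sign and dominance pattern for a reduced admittance matrix, and passes diagonal dominance to a sensitivity matrix and through a matrix inverse. It then uses a matrix square root, continuity of eigenvalues and the Bauer--Fike theorem \cite{bauer}. We keep from \cite{ojo} the idea of comparing with a symmetric problem at zero angles, but use none of its results.

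Our tools are classical. Reciprocity and the balance of complex power belong to basic circuit theory \cite{desoer}. A Lyapunov function of the velocity is Krasovskii's device, applied to current sharing in \cite{kawano}. Convergence is deduced from finite arc length in \cite{bhat}, and from contraction relative to a subspace in \cite{jafarpour}. Estimating a perturbation in an eigenbasis is also the first step of \cite{bauer}. We derive what we need directly, quoting only the spectral theorem for self-adjoint operators.

\subsubsection*{Paper Contributions}
For the linearized model of \cite{ojo} with proportional gains, we obtain the following.
\begin{enumerate}
\item We prove that $\hat H$ has real eigenvalues and that the norm condition implies exponential convergence, in the full generality of \cite[Theorem~3]{ojo}.
\item For equal droop gains we prove convergence at small angles under either of two local conditions: no net capacitive shunts, or steady-state passivity with small voltage droop. Both hold in the case study of \cite{ojo}.
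\item We show that the small-angle assertion, read without restrictions, is false. It can fail through large capacitances or through unequal gains. In the absence of net capacitive shunts, the largest gain ratio that always guarantees it is $3+2\sqrt2$.
\end{enumerate}

\subsubsection*{Paper outline}
Section~\ref{model} recalls the model and section~\ref{secondary} states the results. Section~\ref{examples} gives the examples and section~\ref{concl} concludes. The main theorem is proved in Appendix~\ref{prf:main}, and the extension to unequal gains in Appendix~\ref{prf:gains}.

\subsubsection*{Notation}
We write $\jj=\sqrt{-1}$, $\Id$ for the identity and $\one$ for the vector of ones. The transpose and conjugate transpose are $(\cdot)^\top$ and $(\cdot)^\Herm$, and $(\cdot)^\dagger$ is the Moore--Penrose inverse. A star marks an equilibrium value and a tilde a deviation from it. The Euclidean norm and its induced norm are $\norm{\cdot}$. A pair of direct and quadrature components $(x_D,x_Q)$ is identified with $x_D+\jj x_Q$.

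\section{Models and Preliminaries}\label{model}

\subsection{Network model}
The network is a connected graph $(N,E)$ with $n\ge2$ buses, incidence matrix $\mathcal B$ and Laplacian $\Lap=\mathcal B\mathcal B^\top$. The range of $\Lap$ is $\Sp=\{x\in\mathbb R^n:\one^\top x=0\}$. At the nominal frequency $\omega_0$, the line admittances, the shunt admittances (including the loads) and the inverter coupling impedances are
\begin{align*}
y_{jk}&=(R_{jk}+\jj\omega_0L_{jk})^{-1},\\
y_j&=G_j+\jj\omega_0C_j+(R_{\ell_j}+\jj\omega_0L_{\ell_j})^{-1},\\
z_{c_j}&=R_{c_j}+\jj\omega_0L_{c_j},
\end{align*}
where all physical parameters are positive. The bus voltages $v\in\mathbb C^n$ and inverter currents $i\in\mathbb C^n$ satisfy $i=Yv$, with
\[
Y=\diag(y_j)+\mathcal B\diag(y_{jk})\mathcal B^\top .
\]
This matrix is invertible because $\re(v^\Herm Yv)>0$ for $v\ne\zero$. Put $Z=\diag(z_{c_j})+Y^{-1}$. Then $Z=Z^\top$, which expresses reciprocity. Since $i^\Herm v=\overline{v^\Herm Yv}$, we also have the power balance
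\begin{equation}\label{power}
\begin{split}
i^\Herm Zi={}&\sum_{j\in N}\big(z_{c_j}|i_j|^2+\bar y_j|v_j|^2\big)\\
&+\sum_{(j,k)\in E}\bar y_{jk}|v_j-v_k|^2 .
\end{split}
\end{equation}

\subsection{Linearized static model}
Let $k_p$, $k_I$, $n_q$ be the positive diagonal matrices of droop, damping and voltage droop gains, and let $V_n>0$ be the nominal voltage. On the slow timescale, the angles $\delta\in\mathbb R^n$ and the set-points $\chi\in\mathbb R^n$ obey
\begin{subequations}\label{slow}
\begin{align}
v_j&=V_ne^{\jj\delta_j}+n_{q,j}\im i_j-z_{c_j}i_j,\label{slowa}\\
k_I\delta&=-k_p\re i-\chi,\label{slowb}\\
\dot\chi&=-\alpha\Lap(\chi-k_I\delta),\qquad\alpha>0;
\end{align}
\end{subequations}
see \cite[section~IV and Appendix~C]{ojo}, and Remark~\ref{rmk:sign} for the sign of $\chi$. Define the real matrix $F(\delta^*)$ by $F(\delta^*)u=\re i$ for $u\in\mathbb R^n$, where $i$ solves
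\begin{equation}\label{Fdef}
Zi=n_q\im i+\jj\diag(e^{\jj\delta_j^*})u .
\end{equation}
This is the matrix $\underline{\mathbf e}^\top Y_2\mathbf J^\top\mathbf T(\delta^*)\underline{\mathbf e}$ of \cite{ojo}: there $\mathbf J^\top$ acts as multiplication by $\jj$, and $Y_2^{-1}$ is the real-linear map $i\mapsto Zi-n_q\im i$.

\begin{assump}\label{ass:standing}
$k_I=\tau k_p$ for some $\tau>0$. With $\gamma=V_n/\tau$, the map $i\mapsto Zi-n_q\im i$ and the matrices $\Id+\gamma F(\zero)$ and $\Id+\gamma F(\delta^*)$ are invertible.
\end{assump}

The first requirement is a hypothesis of \cite[Theorem~3]{ojo}. The second says that the inverses appearing in that theorem exist. Linearizing \eqref{slow} gives the system considered there,
\begin{equation}\label{sys}
\begin{split}
\tilde\delta&=-(\tau\Id+V_nF(\delta^*))^{-1}k_p^{-1}\tilde\chi,\\
\dot{\tilde\chi}&=-\alpha\Lap\M(\delta^*)\tilde\chi,
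\end{split}
\end{equation}
where
\begin{equation}\label{Mdef}
\M(\delta^*)=\Id+k_p(\Id+\gamma F(\delta^*))^{-1}k_p^{-1}.
\end{equation}

\subsection{Inductive shunts and passivity}
The next assumption is used only for statements about small angles.

\begin{assump}\label{ass:local}
At least one of the following holds.
\begin{enumerate}
\item[(i)] $\im y_j\le0$ for all $j\in N$, i.e.\ no shunt is net capacitive.
\item[(ii)] $n_{q,j}\le2R_{c_j}$ and $\gamma\le n_{q,j}+2R_{c_j}$ for all $j\in N$.
\end{enumerate}
\end{assump}

\begin{rmk}
Case (ii) reflects the setting of \cite{ojo}. Its first inequality quantifies the smallness of $n_q$ required in the proof of \cite[Lemma~1]{ojo}. Its second is necessary for the inverter passivity required in \cite[Assumption~3]{ojo}. Indeed, freezing $\chi_j$ and linearizing \eqref{slowa}, \eqref{slowb} at $\delta_j^*=0$ gives the steady-state supply rate
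\[
-\re(\tilde i_j^\Herm\tilde v_j)=R_{c_j}|\tilde i_j|^2+(\gamma-n_{q,j})\re\tilde i_j\,\im\tilde i_j .
\]
If $\gamma>n_{q,j}+2R_{c_j}$ this takes negative values, so passivity fails at $\delta_j^*=0$ and, by continuity, at all small $\delta_j^*$.
\end{rmk}

\section{Convergence of the Secondary Control Scheme}\label{secondary}

As in \cite[Theorem~3]{ojo}, let
\begin{equation}\label{Hdef}
\begin{gathered}
\M_0=\Id+(\Id+\gamma F(\zero))^{-1},\\
\hat H=\Lap\M_0,\qquad\Delta=\Lap(\M(\delta^*)-\M_0).
\end{gathered}
\end{equation}
The statement in \cite{ojo} includes the identity $\M(\zero)=\M_0$. We use two symbols because, by \eqref{Mdef}, this identity holds exactly when $k_p$ commutes with $F(\zero)$, for example when the droop gains are equal. The following theorem is proved in Appendix~\ref{prf:main}.

\begin{thrm}\label{main}
Consider \eqref{sys} under Assumption~\ref{ass:standing}.
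\begin{enumerate}
\item[(a)] The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\hat H$ are real. We have $\lambda_{n-1}>0$ if and only if $\M_0$ is positive definite on $\Sp$, and then $\hat H$ is diagonalizable.
\item[(b)] Let $\Psi$ be any eigenbasis of $\hat H$ and $K=\norm{\Psi}\norm{\Psi^{-1}}$. If
\begin{equation}\label{cond}
\norm{\Delta}<K^{-1}\lambda_{n-1},
\end{equation}
then every trajectory of \eqref{sys} converges to an equilibrium point, at an exponential rate of at least $\mu=\alpha(\lambda_{n-1}-K\norm{\Delta})$.
\item[(c)] Assumption~\ref{ass:local} implies $\lambda_{n-1}>0$. Whenever $\lambda_{n-1}>0$ and $\M(\zero)=\M_0$, condition \eqref{cond} holds for all sufficiently small $\delta^*$.
\end{enumerate}
\end{thrm}

\begin{rmk}[Relation to the original statement]
Parts (a) and (b) contain the spectral and quantitative claims of \cite[Theorem~3]{ojo}, without its restriction $|\delta_j^*|<\pi/2$. Part (c) gives the small-angle claim in every case where the identity $\M(\zero)=\M_0$ stated there is valid and the bound in \eqref{cond} is positive. The proof in \cite{ojo} relies on both properties, and section~\ref{examples} shows that neither can simply be dropped. If one forms $\hat H$ and $\Delta$ with $\M(\zero)$ in place of $\M_0$, the proof of (b) applies unchanged whenever that $\hat H$ is diagonalizable with real eigenvalues.
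\end{rmk}

\begin{rmk}[The neutral mode]
The Bauer--Fike theorem places each eigenvalue of $\hat H+\Delta$ within $K\norm{\Delta}$ of some eigenvalue of $\hat H$. The disc about the origin meets the left half-plane, and under \eqref{cond} it may overlap the other discs. That route therefore needs a further argument to exclude an unstable eigenvalue in this disc. Working with the velocity avoids the issue.
\end{rmk}

For unequal gains the same method gives the following supplement, proved in Appendix~\ref{prf:gains}.

\begin{prop}[Unequal gains]\label{gains}
Let Assumptions~\ref{ass:standing} and \ref{ass:local}(i) hold, and suppose that
\[
\max_jk_{p,j}\le(3+2\sqrt2)\min_jk_{p,j}.
\]
Then, for all sufficiently small $\delta^*$, every trajectory of \eqref{sys} converges to an equilibrium point.
\end{prop}

\begin{rmk}[Sign of the set-point]\label{rmk:sign}
The sign of $\chi$ in \eqref{slowb} is the one used in Theorem~3 and Appendix~C of \cite{ojo}. The frequency law \cite[eq.~(6)]{ojo} has the opposite sign, which negates the second term in \eqref{Mdef} and in $\M_0$. Theorem~\ref{main} also holds for that convention, with Assumption~\ref{ass:local} restricted to case (i). The proof is the same, except that positivity of $\M_0$ now follows from \eqref{Fpos}.
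\end{rmk}

\section{Examples}\label{examples}

\subsection{The five-inverter case study}
In \cite[Table~I]{ojo} the droop gains are equal, $\gamma=0.4665$, $n_{q,j}=0.078$ and $R_{c_j}=0.2$, so Assumption~\ref{ass:local}(ii) holds. Case (i) amounts to $C_j\le L_{\ell_j}/(R_{\ell_j}^2+\omega_0^2L_{\ell_j}^2)$. It holds too, as $C_j=0.1\,\mu$F and the right-hand side exceeds $25\,\mu$F. Thus Theorem~\ref{main}(c) applies to that system.

\subsection{Two-bus networks that are unstable at zero angles}
Let $w=[w_1~w_2]^\top$ have positive entries with sum one, let $\eta=(1-\jj)/10$ and $\re y>0$, and take
\begin{gather*}
k_{p,j}=\frac1{w_j},\qquad n_{q,j}=\frac1{2w_j},\qquad z_{c_j}=\frac{1+\jj}{w_j},\\
y_j=w_jy,\qquad y_{12}=w_1w_2\eta,\qquad k_I=\tau k_p .
\end{gather*}
These values are realized by positive physical parameters. With $h=[1~{-1}]^\top$ and $g=k_ph$, we have $\Lap=hh^\top$, $Y\one=yw$ and $Yg=(y+\eta)h$. Hence
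\[
Zw=\zeta_0\one,\quad Zh=\zeta_1g,\quad n_qw=\tfrac12\one,\quad n_qh=\tfrac12g,
\]
where $\zeta_0=1+\jj+y^{-1}$ and $\zeta_1=1+\jj+(y+\eta)^{-1}$. Equation \eqref{Fdef} thus splits into two scalar equations, which give
\begin{gather*}
F(\zero)=\phi(\zeta_0)ww^\top+\phi(\zeta_1)w_1w_2hh^\top,\\
\phi(r+\jj x)=\frac{x+1/2}{r^2+x(x+1/2)} .
\end{gather*}
The denominators are positive since $\re\zeta_0,\re\zeta_1>1$. In the same way, the current in \eqref{slowa} at $\delta=\zero$ is a multiple of $w$. Then $\chi=-k_p\re i$ is a multiple of $\one$, so \eqref{slow} has an equilibrium with $\delta^*=\zero$. At this equilibrium \eqref{sys} has the solution
\[
\tilde\chi(t)=e^{-\alpha\sigma t}h,\qquad\sigma=h^\top\M(\zero)h,
\]
which diverges if $\sigma<0$.

\subsubsection*{Equal gains and large capacitances}
Take $w_1=w_2=1/2$, $y=(1+5\jj)/10$ and $\gamma=27$. Then $\zeta_0=(18-12\jj)/13$ and $\zeta_1=2-\jj$, so $\phi(\zeta_0)=-11/60$ and $\phi(\zeta_1)=-1/9$. The matrix $\Id+\gamma F(\zero)$ has eigenvalue $-59/40$ on $\one$ and $-1/2$ on $h$. Therefore $\M(\zero)h=-h$ and $\sigma=-2$, although Assumption~\ref{ass:standing} holds and $\M(\zero)=\M_0$.

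\subsubsection*{Inductive shunts and unequal gains}
Fix $\rho=w_2/w_1>3+2\sqrt2$ and take $y=\epsilon\eta$ with $\epsilon>0$. Then $F(\zero)$ is positive definite and Assumptions~\ref{ass:standing} and \ref{ass:local}(i) hold, so $\lambda_{n-1}>0$. As $\epsilon\to0$, we have $\phi(\zeta_0)\to0$ and $\phi(\zeta_1)\to\phi(6+6\jj)>0$. Letting first $\epsilon\to0$ and then $\gamma\to\infty$ gives $(\Id+\gamma F(\zero))^{-1}\to\frac12\one\one^\top$, and so
\[
\sigma\to2+\tfrac12(w_1^{-1}-w_2^{-1})(w_1-w_2)=3-\tfrac12(\rho+\rho^{-1})<0 .
\]
Thus $\sigma<0$ for suitable $\epsilon$ and $\gamma$. In particular, the constant in Proposition~\ref{gains} cannot be increased.

\section{Conclusion}\label{concl}
The norm condition of \cite{ojo} for the linearized secondary dynamics is a decay condition on the velocity of the set-points. Reciprocity makes the nominal spectrum real, and under Assumption~\ref{ass:local} the power balance makes the bound positive. Small angles then suffice when the droop gains are equal, but they do not suffice for arbitrary capacitances and gains.

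\appendices

\section{Proof of Theorem~\ref{main}}\label{prf:main}

The electrical parameters enter only through the following lemma.

\begin{lem}\label{lem}
Under Assumption~\ref{ass:standing}, $F(\zero)$ is symmetric. If Assumption~\ref{ass:local} also holds, $\Id+\gamma F(\zero)$ is positive definite.
\end{lem}

\begin{IEEEproof}
At $\delta^*=\zero$, with $i=a+\jj b$, equation \eqref{Fdef} reads $Zi=n_qb+\jj u$, where $a=F(\zero)u$. If $i'=a'+\jj b'$ corresponds to a second input $u'$, then
\[
u^\top F(\zero)u'=\im(i'^\top Zi)-b'^\top n_qb .
\]
Since $Z=Z^\top$, the right-hand side is symmetric in the two inputs. Hence $F(\zero)$ is symmetric.

If $\Id+\gamma F(\zero)$ is not positive definite, some eigenvector $u$ of $F(\zero)$ satisfies $u=-\theta a$ with $0<\theta\le\gamma$. Then $a\neq\zero$ and
\[
i^\Herm Zi=a^\top(n_q-\theta\Id)b-\jj\,(\theta a^\top a+b^\top n_qb).
\]
The imaginary part is negative, which contradicts \eqref{power} in case~(i). In case (ii) we have $|n_{q,j}-\theta|\le2R_{c_j}$, so the real part is at most $\sum_jR_{c_j}|i_j|^2$. This contradicts \eqref{power} because $\re y_j,\re y_{jk}>0$ and $v\ne\zero$.
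\end{IEEEproof}

\emph{Part (a).} The matrix $\hat H$ maps $\mathbb R^n$ into $\Sp$, so its eigenvalues are those of its restriction to $\Sp$ together with one zero. Equip $\Sp$ with the inner product $\langle x,x'\rangle=x^\top\Lap^\dagger x'$. Then
\[
\langle x,\hat Hx'\rangle=x^\top\M_0x',\qquad x,x'\in\Sp,
\]
and $\M_0$ is symmetric by Lemma~\ref{lem}. The restriction is therefore self-adjoint and has an eigenbasis with real eigenvalues. These are all positive exactly when $\M_0$ is positive definite on $\Sp$. In that case a null vector of $\hat H$ completes the eigenbasis.

\emph{Part (b).} Order the columns of $\Psi$ so that $\Psi^{-1}\hat H\Psi=\Lambda=\diag(\lambda_j)$, which does not change $K$. By \eqref{cond}, $\lambda_{n-1}>0$. The first $n-1$ columns thus lie in the range of $\hat H$, so they span $\Sp$ (its complexification, if $\Psi$ is complex). As $\dot{\tilde\chi}\in\Sp$, the last entry of $\xi=\Psi^{-1}\dot{\tilde\chi}$ is always zero. Differentiating \eqref{sys} gives $\dot\xi=-\alpha(\Lambda+\Psi^{-1}\Delta\Psi)\xi$, whence
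\[
\frac12\frac{d}{dt}\norm{\xi}^2\le-\alpha(\lambda_{n-1}-K\norm{\Delta})\norm{\xi}^2=-\mu\norm{\xi}^2 .
\]
It follows that $\norm{\dot{\tilde\chi}(t)}\le Ke^{-\mu t}\norm{\dot{\tilde\chi}(0)}$. Integrating, $\tilde\chi$ converges at rate $\mu$, and so does its linear image $\tilde\delta$. The limit is an equilibrium because $\dot{\tilde\chi}\to\zero$.

\emph{Part (c).} Under Assumption~\ref{ass:local}, $\M_0$ is positive definite by Lemma~\ref{lem}, so $\lambda_{n-1}>0$ by (a). Whenever $\lambda_{n-1}>0$, part (a) provides an eigenbasis, and the right-hand side of \eqref{cond} is a positive number independent of $\delta^*$. If $\M(\zero)=\M_0$, the left-hand side tends to zero with $\delta^*$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{gains}}\label{prf:gains}

In the notation of Lemma~\ref{lem}, \eqref{power} and Assumption~\ref{ass:local}(i) give
\begin{equation}\label{Fpos}
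u^\top F(\zero)u=\im(i^\Herm Zi)+b^\top n_qb>0,\qquad u\ne\zero .
\end{equation}
Hence $P=(\Id+\gamma F(\zero))^{-1}$ is symmetric with eigenvalues in $(0,1)$. Since $(\sqrt2+1)/(\sqrt2-1)=3+2\sqrt2$, some multiple $D$ of $k_p$ has its diagonal entries in $[\sqrt2-1,\sqrt2+1]$. For real $x\ne\zero$ put $p=\frac12(D+D^{-1})x$ and $q=\frac12(D-D^{-1})x$. Then $p\ne\zero$ and $\norm{q}\le\norm{x}$, so
\begin{align*}
x^\top\M(\zero)x&=\norm{x}^2+(p+q)^\top P(p-q)\\
&=\norm{x}^2+p^\top Pp-q^\top Pq>0 .
\end{align*}
By continuity there is $c>0$ such that $x^\top\M(\delta^*)x\ge c\,x^\top\Lap^\dagger x$ for all $x$ and all sufficiently small $\delta^*$. The velocity $s=\dot{\tilde\chi}$ lies in $\Sp$ and satisfies $\dot s=-\alpha\Lap\M(\delta^*)s$, so
\[
\frac{d}{dt}\,s^\top\Lap^\dagger s=-2\alpha\,s^\top\M(\delta^*)s\le-2\alpha c\,s^\top\Lap^\dagger s .
\]
As $\Lap^\dagger$ is positive definite on $\Sp$, the velocity decays exponentially. Convergence follows as in part (b) of Appendix~\ref{prf:main}. \hfill$\blacksquare$

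\end{document}
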